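\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}

\DeclareMathOperator{\GW}{GW}
\DeclareMathOperator{\LGW}{LGW}
\DeclareMathOperator{\MGW}{MGW}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\spl}{split}
\DeclareMathOperator{\supp}{supp}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\mathcal{P}}
\newcommand{\Pio}{\Pi_{\mathrm{o}}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\ZZ}{\mathbb{Z}}
\renewcommand{\SS}{\mathbb{S}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dx}{\,\mathrm{d}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
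\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Worst-case Behavior of the Linear Gromov--Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear Gromov--Wasserstein (LGW) distance compares metric measure spaces through a fixed reference. If the reference is a single point, it equals the Gromov--Wasserstein (GW) distance. We ask how much of this survives for other references. On inputs of diameter at most one, the worst-case error of the squared LGW distance lies between $\theta/8$ and $2\theta$, where $\theta$ is the probability that two independent samples from the reference differ. The same bounds hold for the error of the multi-marginal approximation of LGW, whatever its parameter. For every reference other than a point, continuity and the triangle inequality fail in every open set of inputs. If such a reference is finite, every dissimilarity matrix is the LGW matrix of spaces that are arbitrarily close to each other in the GW sense.
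\end{abstract}

\section{Introduction}

Gromov--Wasserstein (GW) distances \cite{Mem11} compare probability measures on unrelated metric spaces by searching for a coupling that distorts distances as little as possible. They are used for shapes and graphs, and they turn the collection of all metric measure spaces into a geodesic space of nonnegative curvature \cite{Stu}, see also \cite{BMNN26}. Each evaluation requires the solution of a nonconvex quadratic problem, so that comparing all pairs in a large data set is expensive.

In \cite{BBS21}, Beier, Beinert, and Steidl transfer linear optimal transport (LOT) \cite{WSBOR13} to this setting. Their linear GW distance (LGW) matches every input with one reference space and compares the resulting plans. Fused and partial variants are studied in \cite{NT22,BKDDK24}. The error estimates in \cite{BBS21,NT22} are upper bounds involving the distances from the inputs to the reference. For LOT, the role of the reference is well understood. A Dirac reference returns the Wasserstein distance, and every absolutely continuous reference yields a metric by Brenier's theorem. Nenna and Pass \cite[Lem.~6, Ex.~7]{NP22} show that the triangle inequality holds wherever optimal plans from the reference are unique, and they give a two-point reference in the plane for which it fails.

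In \cite{BB22}, Beier and Beinert obtain LGW as the limit of three-marginal GW problems, in analogy with a result of \cite{NP22}. They also observe that the single point reference reproduces GW exactly. This raises the question which other references are well behaved. Is there a class of references, playing the role of the absolutely continuous measures, for which LGW is a metric, is continuous, or is a uniform limit of its multi-marginal approximation?

In this paper, we show that there is no such class, and we quantify the failure. Our results are the following.
\begin{enumerate}[(i)]
\item For every reference, we determine up to a factor of $16$ the worst-case error of the squared LGW distance, that of its multi-marginal approximation, and the squared defect in the triangle inequality. Up to this factor, they depend only on the atoms of the reference and not on its metric (Theorem~\ref{thm:error}).
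\item For every reference with at least two points and every $N$, the spaces joined to it by at least $N$ geodesics are dense (Theorem~\ref{thm:dense}). Hence each of the properties in the question characterizes the single point, even if it is only required on some open set (Corollary~\ref{cor:dichotomy}).
\item For every finite reference with at least two points, the LGW distances within a data set can be prescribed freely above its GW distances (Theorem~\ref{thm:universal}).
\end{enumerate}
We know of no earlier lower bound on the error of LGW that holds for all references. Related phenomena in other settings are the dense cut loci of typical convex surfaces \cite{Zam82}, the dense nonuniqueness of Fr\'echet means \cite{HL26}, and the nonexistence of continuous canonical forms for point clouds \cite{DLS24}.

\section{Linear Gromov--Wasserstein and Cut Points}

In this section, we fix the notation and explain how several optimal plans to one input affect LGW. We end with a perturbation lemma that produces such plans.

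A \emph{metric measure space (mm-space)} $\XX=(X,d_X,\mu)$ is a compact metric space with a Borel probability measure of full support. Let $\YY=(Y,d_Y,\nu)$ be a second one. For a probability measure $\pi$ on a product with factors $X$ and $Y$, we set
\[
\dis_{X,Y}(\pi)\coloneqq\Bigl(\iint|d_X(x,x')-d_Y(y,y')|^2\dx\pi\dx\pi\Bigr)^{1/2}.
\]
The distance $\GW(\XX,\YY)$ is the minimum of $\dis_{X,Y}$ over the set $\Pi(\mu,\nu)$ of couplings, and $\Pio(\XX,\YY)$ is the set of minimizers. It is a metric on isomorphism classes, and a coupling of distortion zero is concentrated on the graph of a measure-preserving isometry \cite{Mem11}. Topological statements about mm-spaces refer to this metric. Expanding the square shows that
\begin{equation}\label{eq:max}
\pi\in\Pio(\XX,\YY)
\quad\Longleftrightarrow\quad
\pi\text{ maximizes }\iint d_X\,d_Y\dx\pi\dx\pi\text{ over }\Pi(\mu,\nu).
\end{equation}

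Throughout, $\SS=(S,d_S,\sigma)$ is the reference, $\Delta$ is its diameter, and
\[
q\coloneqq\sum_{s\in S}\sigma(\{s\})^2,
\qquad
\theta\coloneqq1-q=(\sigma\otimes\sigma)(\{s\ne s'\}).
\]
Thus $\theta=0$ only for the single point. A \emph{gluing} of $\alpha\in\Pi(\sigma,\mu)$ and $\beta\in\Pi(\sigma,\nu)$ is a measure on $S\times X\times Y$ with these two marginals. Let $\GW_\SS(\alpha,\beta)$ be the infimum of $\dis_{X,Y}$ over all gluings. By the gluing lemma and Minkowski's inequality, $\GW_\SS$ satisfies the triangle inequality. The \emph{linear GW distance} is
\[
\LGW_\SS(\XX,\YY)\coloneqq\inf\{\GW_\SS(\alpha,\beta):\alpha\in\Pio(\SS,\XX),\ \beta\in\Pio(\SS,\YY)\}.
\]
We use the normalization of \cite{BBS21}; the functional displayed in \cite{BB22} is the square of this quantity.

The multi-marginal problem of \cite{BB22} and its normalized value are
\begin{align*}
\MGW_\eps(\SS,\XX,\YY)&\coloneqq\min_{\pi\in\Pi(\sigma,\mu,\nu)}
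\eps\dis_{X,Y}^2(\pi)+\dis_{S,X}^2(\pi)+\dis_{S,Y}^2(\pi),\\
A_\eps(\XX,\YY)&\coloneqq\eps^{-1}\bigl(\MGW_\eps(\SS,\XX,\YY)-\GW^2(\SS,\XX)-\GW^2(\SS,\YY)\bigr),
\end{align*}
where the normalization is taken from \cite[Prop.~13]{NP22}. A minimizer $\pi_\eps$ satisfies
\begin{equation}\label{eq:sandwich}
\GW^2(\XX,\YY)\le\dis_{X,Y}^2(\pi_\eps)\le A_\eps(\XX,\YY)\le\LGW_\SS^2(\XX,\YY).
\end{equation}
By \cite[Thm.~3.4]{BB22}, every accumulation point of $\pi_\eps$ as $\eps\to0$ is an optimal gluing for LGW. Hence $A_\eps\to\LGW_\SS^2$ pointwise.

The group $\Aut(\SS)$ of measure-preserving isometries of $S$ acts on plans by $\varphi\alpha\coloneqq(\varphi\times\mathrm{id})_\#\alpha$. The action preserves optimality, and $\GW_\SS(\varphi\alpha,\varphi\beta)=\GW_\SS(\alpha,\beta)$. Therefore
\[
\rho(\alpha,\beta)\coloneqq\inf_{\varphi\in\Aut(\SS)}\GW_\SS(\alpha,\varphi\beta)
\]
is a pseudometric. We call $\XX$ a \emph{cut point} of $\SS$ if $\rho(\alpha,\beta)>0$ for some $\alpha,\beta\in\Pio(\SS,\XX)$. By \cite[Thm.~3.1]{Stu}, the geodesics from $\XX$ to $\SS$ are exactly the curves
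\[
\XX_t^\alpha\coloneqq(\supp\alpha,\ t\,d_S+(1-t)\,d_X,\ \alpha),
\qquad t\in(0,1),\quad\alpha\in\Pio(\SS,\XX).
\]
The next statement is a GW version of the mechanism in \cite[Ex.~7]{NP22}.

\begin{proposition}\label{prop:cut}
Let $\alpha,\beta\in\Pio(\SS,\XX)$ and $g\coloneqq\GW(\SS,\XX)$. Then
\[
\LGW_\SS(\XX,\XX_t^\alpha)\le tg,
\qquad
\LGW_\SS(\XX_t^\alpha,\XX_t^\beta)\ge\rho(\alpha,\beta)-2tg.
\]
Moreover, $\GW(\XX_t^\alpha,\XX_t^\beta)\to0$ and $A_\eps(\XX_t^\alpha,\XX_t^\beta)\to0$ as $t\to0$, for every fixed $\eps>0$.
\end{proposition}

\begin{proof}
Let $\alpha_t\in\Pi(\sigma,\alpha)$ be the law of $(s,(s,x))$ under $\alpha$, regarded as a plan between $\SS$ and $\XX_t^\alpha$. By \eqref{eq:max}, a plan $\pi\in\Pi(\sigma,\alpha)$ with coordinates $(\tilde s,(s,x))$ is optimal if and only if it maximizes
\[
t\iint d_S(\tilde s,\tilde s')\,d_S(s,s')\dx\pi\dx\pi
+(1-t)\iint d_S(\tilde s,\tilde s')\,d_X(x,x')\dx\pi\dx\pi.
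\]
The plan $\alpha_t$ maximizes both integrals, so every optimal $\pi$ does. Its $(\tilde s,s)$-marginal then has distortion zero, which gives $\Pio(\SS,\XX_t^\alpha)=\{\varphi\alpha_t:\varphi\in\Aut(\SS)\}$. The law of $(s,x,(s,x))$ is a gluing that shows $\GW_\SS(\alpha,\alpha_t)\le tg$. This is the first estimate, and the second follows from
\[
\LGW_\SS(\XX_t^\alpha,\XX_t^\beta)=\rho(\alpha_t,\beta_t)\ge\rho(\alpha,\beta)-2tg.
\]
The first estimate also gives $\GW(\XX_t^\alpha,\XX_t^\beta)\le2tg$. Finally, for any $\YY$ and $\ZZ$, glue optimal plans for $(\SS,\YY)$ and $(\YY,\ZZ)$ along $Y$. The result has $\dis_{S,Z}\le\GW(\SS,\YY)+\GW(\YY,\ZZ)\le\GW(\SS,\ZZ)+2\GW(\YY,\ZZ)$. Hence
\[
A_\eps(\YY,\ZZ)\le\GW^2(\YY,\ZZ)+4\eps^{-1}\GW(\YY,\ZZ)\bigl(\GW(\SS,\ZZ)+\GW(\YY,\ZZ)\bigr),
\]
which proves the last claim.
\end{proof}

In particular, if $\rho(\alpha,\beta)>0$, then $\XX_t^\alpha$ and $\XX_t^\beta$ are not isomorphic for small $t$, and the two geodesics differ.

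Our cut points will be finite spaces, for which we use the following notation. For measures $\xi,\xi'$ on $S$, let $E(\xi,\xi')\coloneqq\iint d_S\dx\xi\dx\xi'$. For a finite set $I$, let $V_I$ be the space of symmetric $I\times I$ matrices with zero diagonal, equipped with the Frobenius inner product. If $\pi\in\p(S\times I)$ has the second marginal $\lambda$ and the conditional measures $\pi_i\in\p(S)$, we define $Q(\pi)\in V_I$ by
\[
Q(\pi)_{ij}\coloneqq\lambda_i\lambda_j\,E(\pi_i,\pi_j),\qquad i\ne j.
\]
The map $Q$ is weakly continuous and invariant under $\Aut(\SS)$. By \eqref{eq:max}, the optimal plans from $\SS$ to $(I,d,\lambda)$ are the maximizers of $\langle d,Q(\pi)\rangle$. An \emph{$r$-partition} is a partition of $S$ into finitely many Borel cells of positive measure and diameter at most $r$. The Voronoi cells of a maximal $r/2$-separated set provide one.

For a general reference, the optimal plans cannot be computed explicitly. Instead, we prescribe an average of their matrices $Q(\pi)$. This is done with a finite-dimensional form of the Br{\o}ndsted--Rockafellar argument \cite{BR65}.

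\begin{lemma}[Perturbation]\label{lem:perturb}
Let $\Pi$ be a compact space and $V$ a Euclidean space, and let $F\colon\Pi\to\mathbb R$ and $G\colon\Pi\to V$ be continuous. Let $\bar G$ be a convex combination of points $G(\pi)$ with $F(\pi)\ge\max F-\eta$. Then there is $K\in V$ with $\|K\|^2\le2\eta$ such that $\bar G-K$ is a convex combination of points $G(\pi)$, where each $\pi$ maximizes $F+\langle K,G\rangle$.
\end{lemma}

\begin{proof}
The convex hull $\mathcal C$ of $\{(F(\pi),G(\pi)):\pi\in\Pi\}$ is compact. Let $(f^*,v^*)$ maximize $f-\frac12\|\bar G-v\|^2$ over $(f,v)\in\mathcal C$, and set $K\coloneqq\bar G-v^*$. Then
\[
\max F-\tfrac12\|K\|^2\ge f^*-\tfrac12\|K\|^2\ge\max F-\eta.
\]
By the first-order condition, $(f^*,v^*)$ also maximizes the linear function $f+\langle K,v\rangle$ on $\mathcal C$. So does every point $(F(\pi),G(\pi))$ with positive weight in a convex combination representing $(f^*,v^*)$.
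\end{proof}

\section{Worst-case Error}

In this section, we construct cut points whose optimal plans are far apart. A first lemma forces the plans to disagree on a large part of the mass. A second lemma converts this disagreement into distortion. Up to and including Theorem~\ref{thm:far}, we assume that $S$ has at least two points.

For $\alpha,\beta\in\Pi(\sigma,\lambda)$ with $\lambda$ on a finite set $I$, we define the \emph{overlap}
\[
\ov(\alpha,\beta)\coloneqq\sup_{\varphi\in\Aut(\SS)}(\alpha\wedge\varphi\beta)(S\times I),
\]
where $\wedge$ is the minimum of measures. The following lemma rests on the principle that Lipschitz maps from large products to a compact space are nearly constant \cite{GM83}. We use the Efron--Stein inequality \cite[Thm.~3.1]{BLM13} in this form: a function of $L$ independent variables that changes by at most $b$ when one variable is changed has variance at most $Lb^2$.

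\begin{lemma}[Small Overlaps]\label{lem:overlap}
Let $N\in\NN$ and $\delta>0$. There are a finite set $I$ with probability weights $0<\lambda_i\le\delta$, a matrix $\bar Q$ in the convex hull of $Q(\Pi(\sigma,\lambda))$, and $\kappa>0$ with the following property. If a convex combination $\sum_nw_nQ(\beta^n)$ with $\beta^n\in\Pi(\sigma,\lambda)$ has distance at most $\kappa$ from $\bar Q$, then one can select $N$ plans among the $\beta^n$ with pairwise overlaps at most $q+\delta$.
\end{lemma}

\begin{proof}
Choose $\ell>0$ such that $\chi\coloneqq\max\{1-d_S/\ell,0\}$ satisfies $\iint\chi\dx\sigma\dx\sigma\le q+\delta/2$. Fix $0<r<\Delta$ with $r\le\delta\ell/(40N)$, and an $r$-partition $S_1,\dots,S_p$. Note that $p\ge2$. By the Arzel\`a--Ascoli theorem, there is a finite set $\mathcal F$ of $1$-Lipschitz functions on $S$ that approximates every $1$-Lipschitz function uniformly within $r$, up to an additive constant. Set
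\[
I\coloneqq\{1,\dots,p\}^L,\qquad
\lambda_i\coloneqq\prod_{l=1}^L\sigma(S_{i_l}),\qquad
h(i,j)\coloneqq\frac\Delta L\,\#\{l:i_l\ne j_l\},
\]
where $L$ is so large that $\max_i\lambda_i\le\delta$ and $|\mathcal F|\Delta/\sqrt L\le r$. Let $\gamma^l\in\Pi(\sigma,\lambda)$ have the conditional measures $\gamma^l_i\coloneqq\sigma(\,\cdot\mid S_{i_l})$. We take $\bar Q\coloneqq\frac1L\sum_lQ(\gamma^l)$ and $\kappa\coloneqq r\min_i\lambda_i^2$.

Since $\bar Q_{ij}\le\lambda_i\lambda_j(r+h(i,j))$, a combination as in the statement satisfies
\begin{equation}\label{eq:lip}
\sum_nw_n\,E(\beta^n_i,\beta^n_j)\le2r+h(i,j),\qquad i\ne j.
\end{equation}
The triangle inequality in $S$ gives $E(\beta_i^n,\beta_i^n)\le2E(\beta_i^n,\beta_j^n)$. Choosing $j$ with $h(i,j)=\Delta/L\le r$, we get $\sum_nw_nE(\beta_i^n,\beta_i^n)\le6r$. Call a plan $\alpha$ \emph{concentrated} if $\sum_i\lambda_iE(\alpha_i,\alpha_i)\le12r$. By Markov's inequality, the concentrated $\beta^n$ have total weight at least $1/2$.

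We claim that, for every concentrated $\alpha$, the set $B\coloneqq\{n:\ov(\alpha,\beta^n)>q+\delta\}$ has total weight $w<1/(2N)$. The lemma follows from this claim by selecting concentrated plans one at a time, because fewer than $N$ selected plans exclude a weight of less than $1/2$.

Suppose that $w\ge1/(2N)$. For $n\in B$, choose $\varphi_n\in\Aut(\SS)$ such that $\alpha\wedge\varphi_n\beta^n$ has mass greater than $q+\delta$, and set
\[
m_i\coloneqq\frac1w\sum_{n\in B}w_n\,(\varphi_n)_\#\beta_i^n,
\qquad\text{so that}\qquad\sum_i\lambda_im_i=\sigma.
\]
For $f\in\mathcal F$, the function $u_f(i)\coloneqq\int f\dx m_i$ has the $\lambda$-mean $\int f\dx\sigma$. Since $E$ is invariant under isometries, \eqref{eq:lip} yields $|u_f(i)-u_f(j)|\le4Nr+2Nh(i,j)$. Thus
\[
\tilde u_f(i)\coloneqq\min_{j\in I}\bigl(u_f(j)+2Nh(i,j)\bigr)
\]
satisfies $0\le u_f-\tilde u_f\le4Nr$. It changes by at most $2N\Delta/L$ when one coordinate of $i$ is changed, so its standard deviation under $\lambda$ is at most $2N\Delta/\sqrt L$. For an arbitrary family $(f_i)_{i\in I}$ of $1$-Lipschitz functions, we conclude that
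\begin{equation}\label{eq:conc}
\sum_i\lambda_i\Bigl|\int f_i\dx(m_i-\sigma)\Bigr|
\le2r+\sum_i\lambda_i\max_{f\in\mathcal F}\Bigl|u_f(i)-\int f\dx\sigma\Bigr|
\le2r+4Nr+\frac{2N|\mathcal F|\Delta}{\sqrt L}\le8Nr.
\end{equation}
We apply this to $f_i\coloneqq\ell\int\chi(\cdot,s')\dx\alpha_i(s')$. For any $\xi\in\p(S)$, integrating $1\le\chi+d_S/\ell$ against $(\alpha_i\wedge\xi)\otimes\alpha_i$ gives
\[
(\alpha_i\wedge\xi)(S)\le\frac1\ell\Bigl(\int f_i\dx\xi+E(\alpha_i,\alpha_i)\Bigr).
\]
Insert $\xi=(\varphi_n)_\#\beta_i^n$ and average over $i\in I$ and $n\in B$. With \eqref{eq:conc}, we obtain the contradiction
\[
q+\delta<\frac1\ell\Bigl(\sum_i\lambda_i\int f_i\dx m_i+12r\Bigr)
\le\iint\chi\dx\sigma\dx\sigma+\frac{20Nr}\ell\le q+\delta.\qedhere
\]
\end{proof}

Next, we refine $I$ by a sign pattern that hardly influences the transport from $\SS$, but can only be matched with itself by preserving the labels in $I$. It plays the role of the robustly asymmetric random graphs in \cite{OWWZ14}. We use Hadamard matrices of very different sizes, which allows us to treat arbitrary couplings.

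\begin{lemma}[Sign Pattern]\label{lem:sign}
Let $\lambda$ be probability weights on a finite set $I$, and let $\eta>0$. There is $k\in\NN$ with $2^{-k}\le\eta$ such that $X\coloneqq I\times\{0,1\}^k$, with the product $\mu$ of $\lambda$ and the uniform measure, carries a symmetric function $R\colon X\times X\to\{\pm1\}$ satisfying
\begin{align}
\Bigl|\iint R(x,x')\,d_S(s,s')\dx\pi\dx\pi\Bigr|&\le\eta
&&\text{for all }\pi\in\Pi(\sigma,\mu),\label{eq:invisible}\\
\iint R(x,x')\,R(y,y')\dx\gamma\dx\gamma&\le\gamma(\{i=j\})^2+\max\lambda+\eta
&&\text{for all }\gamma\in\Pi(\mu,\mu).\label{eq:rigid}
\end{align}
Here $i$ and $j$ denote the $I$-components of $x$ and $y$.
\end{lemma}

\begin{proof}
For $m\le k$, let $H_m(z,z')\coloneqq(-1)^{z_1z_1'+\dots+z_mz_m'}$. Let $z$ be uniformly distributed on $\{0,1\}^k$ under a probability measure $P$. For events $A,A'$, let $v,v'$ be the vectors of their conditional probabilities given $(z_1,\dots,z_m)$. The $2^m\times2^m$ matrix $2^{-m/2}H_m$ is orthogonal, and hence
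\[
\Bigl|\int_A\int_{A'}H_m\dx P\dx P\Bigr|=4^{-m}|v^\top H_mv'|\le2^{-m/2}.
\]
This is Lindsey's lemma, see \cite{CG88}. If a kernel $W$ with $|W|\le1$ is constant on the products of the cells of a partition into $n$ events, it follows that
\begin{equation}\label{eq:lindsey}
\Bigl|\iint W\,H_m\dx P\dx P\Bigr|\le n^2\,2^{-m/2}.
\end{equation}

Enumerate the subsets of $I$ with one or two elements as $e_1,\dots,e_M$. For integers $m_1<\dots<m_M\eqqcolon k$ to be chosen, set
\[
R_a((i,z),(i',z'))\coloneqq\one[\{i,i'\}=e_a]\,H_{m_a}(z,z'),\qquad R\coloneqq\sum_{a=1}^MR_a.
\]
Approximate $d_S$ uniformly within $\eta/2$ by a kernel with values in $[0,\Delta]$ that is constant on the products of $p$ cells partitioning $S$. By \eqref{eq:lindsey}, the left-hand side of \eqref{eq:invisible} is at most $\eta/2+M\Delta(p|I|)^22^{-m_1/2}$. A large $m_1$ therefore ensures \eqref{eq:invisible} and $2^{-k}\le\eta$.

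Let $a>b$. The kernel $\one[\{i,i'\}=e_a]\,R_b(y,y')$ depends on the pair $(x,y)$ only through $i$, $j$, and the first $m_b$ bits of $y$, and likewise on $(x',y')$. Thus \eqref{eq:lindsey} gives
\[
\Bigl|\iint R_a(x,x')\,R_b(y,y')\dx\gamma\dx\gamma\Bigr|\le|I|^4\,4^{m_b}\,2^{-m_a/2}.
\]
The case $a<b$ is symmetric. Choosing each $m_a$ large compared with $m_{a-1}$, we make the sum of all terms with $a\ne b$ at most $\eta$. The terms with $a=b$ sum to at most the probability of $\{i,i'\}=\{j,j'\}$ under $\gamma\otimes\gamma$. This event requires that $i=j$ and $i'=j'$, or that $i=j'$. Its probability is therefore at most $\gamma(\{i=j\})^2+\max\lambda$.
\end{proof}

\begin{theorem}[Distant Optimal Plans]\label{thm:far}
For every $N\in\NN$ and every $c<(1-q^2)/8$, there is a finite mm-space $\XX$ with all nonzero distances in $(\frac12,1)$ and plans $\alpha^1,\dots,\alpha^N\in\Pio(\SS,\XX)$ such that $\rho^2(\alpha^n,\alpha^{n'})\ge c$ for all $n\ne n'$.
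\end{theorem}

\begin{proof}
Let $0<\delta<1/4$ satisfy $(q+\delta)^2+2\delta<1$, and take $I,\lambda,\bar Q,\kappa$ from Lemma~\ref{lem:overlap}. Choose $0<\eta\le\delta^2$ with $4(1+\Delta)\eta<\min\{\kappa,\delta\}^2$, and take $X,\mu,R$ from Lemma~\ref{lem:sign}. Set
\[
D(x,x')\coloneqq\one[x\ne x']\,\bigl(\tfrac34+(\tfrac14-\delta)R(x,x')\bigr),
\qquad
F(\pi)\coloneqq\iint D\,d_S\dx\pi\dx\pi.
\]
The diagonal of $X\times X$ has measure at most $2^{-k}\le\eta$. By \eqref{eq:invisible}, we get $|F-\frac34E(\sigma,\sigma)|\le(1+\Delta)\eta$ on $\Pi(\sigma,\mu)$. Thus every plan maximizes $F$ up to $2(1+\Delta)\eta$.

Write $\hat\pi$ for the marginal of $\pi$ on $S\times I$. Every element of $\Pi(\sigma,\lambda)$ arises in this way. Hence Lemma~\ref{lem:perturb} applies to $G(\pi)\coloneqq Q(\hat\pi)$ and $\bar G\coloneqq\bar Q$, and yields $K\in V_I$ with $\|K\|<\min\{\kappa,\delta\}$. The function
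\[
d_X(x,x')\coloneqq D(x,x')+K_{ii'}
\]
vanishes on the diagonal and takes values in $(\frac12,1)$ elsewhere, so it is a metric. The optimal plans from $\SS$ to $\XX\coloneqq(X,d_X,\mu)$ are the maximizers of $F+\langle K,G\rangle$. Consequently, $\bar Q-K$ is a convex combination of matrices $Q(\hat\pi)$ with $\pi\in\Pio(\SS,\XX)$. Lemma~\ref{lem:overlap} provides optimal plans $\alpha^1,\dots,\alpha^N$ with $\ov(\hat\alpha^n,\hat\alpha^{n'})\le q+\delta$ for $n\ne n'$.

Consider any gluing of $\alpha^n$ and $\varphi\alpha^{n'}$, and let $\gamma$ be its marginal on $X\times X$. Restricting the gluing to $\{i=j\}$ and projecting to $S\times I$ gives a measure below both $\hat\alpha^n$ and $\varphi\hat\alpha^{n'}$. Hence $\gamma(\{i=j\})\le q+\delta$. In $L^2(\mu\otimes\mu)$, the metric $d_X$ differs from $\frac34+(\frac14-\delta)R$ by at most $\delta+\sqrt\eta\le2\delta$. By \eqref{eq:rigid}, the distortion of $\gamma$ is at least
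\[
\bigl(\tfrac14-\delta\bigr)\sqrt{2-2\bigl((q+\delta)^2+2\delta\bigr)}-4\delta.
\]
This bound tends to $\sqrt{(1-q^2)/8}$ as $\delta\to0$.
\end{proof}

We now arrive at the main result, which covers every reference.

\begin{theorem}[Worst-case Error]\label{thm:error}
Let $\SS$ be any mm-space and $\eps>0$. With suprema taken over all mm-spaces of diameter at most one, each of the quantities
\begin{gather*}
\sup_{\XX,\YY}\ \bigl(\LGW_\SS^2(\XX,\YY)-\GW^2(\XX,\YY)\bigr),
\qquad
\sup_{\XX,\YY}\ \bigl(\LGW_\SS^2(\XX,\YY)-A_\eps(\XX,\YY)\bigr),\\
\Bigl(\sup_{\XX,\YY,\ZZ}\ \bigl(\LGW_\SS(\YY,\ZZ)-\LGW_\SS(\YY,\XX)-\LGW_\SS(\XX,\ZZ)\bigr)\Bigr)^2
\end{gather*}
lies in $[\theta/8,\,2\theta]$. The lower bounds remain valid if the spaces are also required to be within any given positive GW distance of each other.
\end{theorem}

\begin{proof}
If $\theta=0$, the lower bounds follow by taking equal spaces. Otherwise, let $\XX$ and two plans $\alpha,\beta$ be given by Theorem~\ref{thm:far}. For small $t$, the spaces $\XX_t^\alpha$ and $\XX_t^\beta$ have diameter at most one. Letting $t\to0$ in Proposition~\ref{prop:cut} shows that all three quantities are at least $\rho^2(\alpha,\beta)$. They are therefore at least $(1-q^2)/8\ge\theta/8$.

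For the upper bounds, we show that
\begin{equation}\label{eq:upper}
\GW_\SS^2(\alpha,\beta)\le\GW^2(\XX,\YY)+2\theta
\qquad\text{for all }\alpha\in\Pi(\sigma,\mu),\ \beta\in\Pi(\sigma,\nu).
\end{equation}
Let $a\coloneqq\max_s\sigma(\{s\})$. If $a\le1/2$, then $q\le1/2$, and \eqref{eq:upper} holds because distortions are at most one. If $a>1/2$, we use $\theta\ge2a(1-a)$. Join $\alpha$, a plan in $\Pio(\XX,\YY)$, and $\beta$ along $X$ and $Y$ to a law of $(s,x,y,\tilde s)$. Let $\pi_0$ be its restriction to $\{s=\tilde s\}$, regarded as a measure on $S\times X\times Y$. Its mass is at least $2a-1$. The parts of $\alpha$ and $\beta$ not used by $\pi_0$ have the same marginal on $S$, so they admit a gluing $\pi_1$. Then $\pi_0+\pi_1$ is a gluing of $\alpha$ and $\beta$ with
\[
\dis_{X,Y}^2(\pi_0+\pi_1)\le\GW^2(\XX,\YY)+1-(2a-1)^2\le\GW^2(\XX,\YY)+2\theta.
\]
This proves \eqref{eq:upper}, which bounds the first quantity and, by \eqref{eq:sandwich}, the second. For $\YY=\XX$, it shows that any two plans from $\SS$ to $\XX$ are within $\sqrt{2\theta}$ of each other. The triangle inequality for $\GW_\SS$ then bounds the third quantity.
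\end{proof}

\begin{example}
For a uniform measure on $n\ge2$ points, we have $\theta=1-1/n$, and for an atomless reference, $\theta=1$. In both cases, the three quantities are at least $1/16$, for any metric on $S$. A finer discretization of the reference thus cannot make them small.
\end{example}

\begin{remark}
In computations, one fixes a single optimal plan for each input. The resulting distance $\GW_\SS$ satisfies the triangle inequality, but it dominates $\LGW_\SS$. By this and \eqref{eq:upper}, the worst-case error of its square also lies in $[\theta/8,2\theta]$, regardless of how the plans are selected.
\end{remark}

\section{Density of Cut Points}

The spaces in Theorem~\ref{thm:far} are very irregular. In this section, we show that cut points also occur arbitrarily close to any given input. We split the points of the input into many symmetric copies, and then remove the symmetry while keeping many optimal plans.

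\begin{theorem}[Dense Cut Points]\label{thm:dense}
Let $\SS$ have at least two points, and let $N\in\NN$. The finite mm-spaces $\XX$ for which $\Pio(\SS,\XX)$ contains $N$ plans with pairwise positive distance $\rho$ are dense. In particular, the spaces joined to $\SS$ by at least $N$ geodesics are dense.
\end{theorem}

\begin{proof}
Finite spaces are dense, and they depend continuously on their weights and distances. It suffices to approximate a finite space $\XX_0=(I,d_0,\lambda)$ that admits no measure-preserving map to $\SS$. Indeed, if $S$ is infinite, no finite space admits such a map. If $S$ is finite, we fix $s\in S$ and perturb $\lambda$ such that no subset of $I$ has the mass $\sigma(\{s\})\in(0,1)$. For every $\pi\in\Pi(\sigma,\lambda)$, some $\pi_i$ is then not a Dirac measure. By compactness,
\[
c\coloneqq\min_{\pi\in\Pi(\sigma,\lambda)}\sum_i\lambda_iE(\pi_i,\pi_i)>0.
\]

\emph{Step 1: Splitting.}
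Fix an $r$-partition with $p$ cells, where $r\coloneqq c/(11N)$, and an integer $M>2p^N$ with $p\Delta/M\le r$. For $t>0$, define $\XX=(X,d,\mu)$ by
\[
X\coloneqq I\times\{1,\dots,M\},\qquad
\mu_{ik}\coloneqq\lambda_i/M,\qquad
d((i,k),(j,l))\coloneqq d_0(i,j)+t\quad\text{for }(i,k)\ne(j,l).
\]
Then $\GW(\XX_0,\XX)\le t$, so it suffices to approximate $\XX$. For $\pi\in\Pi(\sigma,\mu)$ and $\pi_i\coloneqq\frac1M\sum_k\pi_{ik}$, we have
\[
\langle d,Q(\pi)\rangle
=\sum_{i,j}\lambda_i\lambda_j\,(d_0(i,j)+t)\,E(\pi_i,\pi_j)
-t\sum_{i,k}\frac{\lambda_i^2}{M^2}\,E(\pi_{ik},\pi_{ik}).
\]
An optimal plan therefore minimizes $\sum_kE(\pi_{ik},\pi_{ik})$ among all decompositions of $\pi_i$ into $M$ pieces of equal mass. Using up the mass of one cell after another gives a decomposition in which fewer than $p$ pieces meet more than one cell. Hence
\begin{equation}\label{eq:pieces}
\frac1M\sum_kE(\pi_{ik},\pi_{ik})\le r+\frac{p\Delta}M\le2r
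\qquad\text{for all }\pi\in\Pio(\SS,\XX),\ i\in I.
\end{equation}

\emph{Step 2: An average that needs many plans.}
Fix $\pi^*\in\Pio(\SS,\XX)$ and $i\in I$ with $E(\pi_i^*,\pi_i^*)\ge c$. Permuting the points $(i,1),\dots,(i,M)$ preserves optimality. Let $\bar Q$ be the average of $Q$ over the $M!$ plans obtained from $\pi^*$ in this way. For all $k\ne l$,
\begin{equation}\label{eq:average}
\frac{M^2}{\lambda_i^2}\,\bar Q_{(i,k),(i,l)}
=\frac1{M(M-1)}\sum_{k'\ne l'}E(\pi^*_{ik'},\pi^*_{il'})
\ge c-\frac\Delta M>(8N+1)r.
\end{equation}
We claim that $\bar Q$ is not a convex combination of $Q(\pi^1),\dots,Q(\pi^N)$ for any $\pi^n\in\Pio(\SS,\XX)$. By \eqref{eq:pieces} and Markov's inequality, at least $M/2>p^N$ indices $k$ satisfy $\sum_nE(\pi^n_{ik},\pi^n_{ik})\le4Nr$. For each of them and each $n$, choose $s_k^n\in S$ with $\int d_S(s_k^n,\cdot)\dx\pi^n_{ik}\le4Nr$. By the pigeonhole principle, there are $k\ne l$ such that $s_k^n$ and $s_l^n$ share a cell for every $n$. Then $E(\pi^n_{ik},\pi^n_{il})\le(8N+1)r$ for every $n$, and \eqref{eq:average} proves the claim.

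\emph{Step 3: Removing the symmetry.}
Let $\nu\in\p(X)$ have pairwise distinct weights. Then so does $\mu_\tau\coloneqq(1-\tau)\mu+\tau\nu$ for all small $\tau>0$. For $\pi\in\Pio(\SS,\XX)$, the plan $(1-\tau)\pi+\tau\,\sigma\otimes\nu$ maximizes $\langle d,Q\rangle$ over $\Pi(\sigma,\mu_\tau)$ up to an error that vanishes as $\tau\to0$. This holds because $Q$ is continuous and accumulation points of plans in $\Pi(\sigma,\mu_\tau)$ lie in $\Pi(\sigma,\mu)$.

Modify the plans defining $\bar Q$ in this manner, and apply Lemma~\ref{lem:perturb} with $F=\langle d,Q\rangle$ and $G=Q$. We obtain $K_\tau\to0$ in $V_X$ and matrices $Q_\tau\to\bar Q$ such that $Q_\tau$ lies in the convex hull of $Q(\Pio(\SS,\XX_\tau))$, where
\[
\XX_\tau\coloneqq(X,\,d+K_\tau,\,\mu_\tau).
\]
For three distinct points, $d$ satisfies the triangle inequality with slack $t$. Thus $\XX_\tau$ is an mm-space for small $\tau$, and $\XX_\tau\to\XX$.

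Suppose that $Q$ takes at most $N$ values on $\Pio(\SS,\XX_\tau)$ along a sequence $\tau\to0$. Then each $Q_\tau$ is represented by $N$ optimal plans. Along a subsequence, the coefficients and the plans converge. Comparison with $(1-\tau)\pi^*+\tau\,\sigma\otimes\nu$ shows that the limit plans lie in $\Pio(\SS,\XX)$, which contradicts Step~2. So $Q$ takes more than $N$ values on $\Pio(\SS,\XX_\tau)$ for all small $\tau>0$.

\emph{Step 4: Separation.}
It remains to show that $\rho(\alpha,\beta)=0$ implies $Q(\alpha)=Q(\beta)$ for $\alpha,\beta\in\Pio(\SS,\XX_\tau)$. Take a weakly convergent sequence of gluings of $\alpha$ and $\varphi_n\beta$ whose distortions tend to zero. The marginal of the limit on $X\times X$ is induced by a measure-preserving isometry of $\XX_\tau$. This isometry is the identity, since the weights are distinct. Hence $\varphi_n\beta$ converges weakly to $\alpha$, and $Q(\beta)=Q(\varphi_n\beta)\to Q(\alpha)$.
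\end{proof}

We obtain the following converse of \cite[Ex.~2.1]{BB22}.

\begin{corollary}\label{cor:dichotomy}
Let $\SS$ be an mm-space, and let $U$ be any nonempty open set of mm-spaces. The following are equivalent.
\begin{enumerate}[(i)]
\item $\SS$ is a single point.
\item $\LGW_\SS\le C\GW$ on $U\times U$ for some constant $C$.
\item $\LGW_\SS(\YY,\ZZ)\le C\,(\LGW_\SS(\YY,\XX)+\LGW_\SS(\XX,\ZZ))$ on $U$ for some constant $C$.
\item $\LGW_\SS$ is continuous on $U\times U$.
\item $A_\eps\to\LGW_\SS^2$ uniformly on $U\times U$ as $\eps\to0$.
\item Every space in $U$ is joined to $\SS$ by exactly one geodesic.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\SS$ is a point, there is only one plan from $\SS$ to each input, and every coupling of two inputs is a gluing. Thus $\GW^2=A_\eps=\LGW_\SS^2$, and (ii)--(vi) hold. Otherwise, $U$ contains a cut point $\XX$ by Theorem~\ref{thm:dense}. Choose $\alpha,\beta\in\Pio(\SS,\XX)$ with $\rho(\alpha,\beta)>0$. The spaces $\XX_t^\alpha$ and $\XX_t^\beta$ belong to $U$ for small $t$, and letting $t\to0$ in Proposition~\ref{prop:cut} contradicts each of (ii)--(vi).
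\end{proof}

\section{Finite References}

The references used in computations are finite. For these, we show that no other inequality can replace the triangle inequality. The construction assigns one sign to each pair of inputs. The two inputs of the pair demand opposite values of this sign, and all other inputs leave it free. This idea comes from the addressing scheme of Graham and Pollak \cite{GP71}. We begin with a rounding lemma. For a coupling $\gamma$ on a product of two finite sets, let
\[
\spl(\gamma)\coloneqq\sum_z\sum_{w\ne w'}\gamma(z,w)\,\gamma(z,w').
\]

\begin{lemma}[Rounding]\label{lem:round}
Let $\zeta$ and $\zeta'$ be positive probability weights on finite sets $Z$ and $Z'$, and assume that some map pushes $\zeta$ to $\zeta'$. There is $c>0$ such that every $\gamma\in\Pi(\zeta,\zeta')$ has mass at most $c\spl(\gamma)$ outside the graph of some measure-preserving map.
\end{lemma}

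\begin{proof}
Let $T(z)$ maximize $\gamma(z,\cdot)$, and let $t$ be the mass outside the graph of $T$. Then $\spl(\gamma)\ge t\min\zeta/|Z'|$ and $\|T_\#\zeta-\zeta'\|_1\le2t$. Since there are finitely many maps, there is $t_0>0$, independent of $\gamma$, such that $t<t_0$ forces $T_\#\zeta=\zeta'$. If $t\ge t_0$, we take any measure-preserving map instead. The mass outside its graph is at most $1\le t/t_0$.
\end{proof}

\begin{theorem}[Universality]\label{thm:universal}
Let $\SS$ be finite with at least two points. Let $\YY_1,\dots,\YY_N$ be mm-spaces, let $a_{ij}>\GW(\YY_i,\YY_j)$ for $i<j$, and let $\delta>0$. Then there are mm-spaces $\XX_1,\dots,\XX_N$, finite if the $\YY_i$ are finite, such that
\[
\LGW_\SS(\XX_i,\XX_j)=a_{ij}
\qquad\text{and}\qquad
|\GW(\XX_i,\XX_j)-\GW(\YY_i,\YY_j)|\le\delta
\qquad\text{for all }i<j.
\]
\end{theorem}

\begin{proof}
We may assume $N\ge2$. Write $\YY_i=(Y_i,d_{Y_i},\nu_i)$, and choose $s_{+1},s_{-1}\in S$ at distance $\Delta$.

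\emph{Step 1: Weights.}
Let $\mathcal E$ consist of the symbol $0$ and all pairs $\{i,j\}$ with $i<j$. Set
\[
Z\coloneqq S\sqcup(\mathcal E\times\{\pm1\}),
\]
and call $(e,\pm1)$ \emph{twins}. Let $\eta>0$ be smaller than half of every nonzero number $|\sigma(A)-\sigma(A')|$ with $A,A'\subset S$. Let $(\eta_e)_{e\in\mathcal E}$ enumerate $\eta/3,\eta/9,\dots,\eta/3^{|\mathcal E|}$, and put $H\coloneqq\sum_e\eta_e<\eta/2$. Define $\zeta\in\p(Z)$ by
\[
\zeta(e,\pm1)\coloneqq\eta_e,\qquad
\zeta(s_{\pm1})\coloneqq\sigma(s_{\pm1})-H,\qquad
\zeta(s)\coloneqq\sigma(s)\quad\text{for all other }s\in S.
\]
The measure-preserving maps $Z\to S$ are exactly the maps
\[
T_{\psi,u}(s)\coloneqq\psi(s),\qquad T_{\psi,u}(e,v)\coloneqq\psi(s_{u_ev}),
\]
where $\psi$ is a $\sigma$-preserving permutation of $S$ and $u\in\{\pm1\}^{\mathcal E}$. These maps clearly preserve the measure. Conversely, let $T$ preserve the measure, and let $\psi\coloneqq T|_S$. For each $s$, we have $|\sigma(s)-\sigma(\psi^{-1}(s))|\le2H<\eta$, so this difference vanishes. Hence $\psi$ is a $\sigma$-preserving permutation. Each of the points $\psi(s_{\pm1})$ must then receive twins of total mass $H$. By the uniqueness of ternary expansions, it receives exactly one twin from each pair.

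\emph{Step 2: Distances.}
For $1\le i\le N$, let $J^i$ be the symmetric $\mathcal E\times\mathcal E$ matrix with $J^i_{0,\{i,j\}}=1$ for $j>i$ and $J^i_{0,\{i,j\}}=-1$ for $j<i$, and with all entries not determined by this equal to zero. For parameters $\tau>0$ and $b_e\ge0$ to be fixed later, set
\[
K_i((e,v),(e',v'))\coloneqq b_ev+b_{e'}v'-\tau J^i_{ee'}vv'\qquad\text{for }e\ne e',
\]
and let $K_i$ vanish on the rest of $Z\times Z$. With $\Lambda\coloneqq(\sum_z\zeta(z)^2)^{-1/2}$, define $\XX_i\coloneqq(Z\times Y_i,d_i,\zeta\otimes\nu_i)$ by
\[
d_i\coloneqq C\,\one[z\ne z']+k_i,\qquad
k_i((z,y),(z',y'))\coloneqq K_i(z,z')+\Lambda\,\one[z=z']\,d_{Y_i}(y,y').
\]
Let $B$ bound all $|k_i|$. For $C>4B$, each $d_i$ is a metric. The constant $C$ is chosen last and as large as needed below. Let $c$ be a constant for which Lemma~\ref{lem:round} holds with both $\zeta'=\sigma$ and $\zeta'=\zeta$.

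\emph{Step 3: Optimal plans.}
For $\pi\in\Pi(\sigma,\zeta\otimes\nu_i)$, the objective in \eqref{eq:max} equals
\[
C\,E(\sigma,\sigma)-C\iint\one[z=z']\,d_S\dx\pi\dx\pi+\iint k_i\,d_S\dx\pi\dx\pi.
\]
Apply Lemma~\ref{lem:round} to the $(z,s)$-marginal of $\pi$. This gives a measure-preserving map $T$, with mass $t$ outside its graph. The first integral is at least $t\,d_{\min}/c$, where $d_{\min}$ is the least nonzero distance in $S$. Replace $\pi$ by the plan with $s=T(z)$. The two plans share mass $1-t$, so the second integral changes by at most $4B\Delta t$, while the first one becomes zero. For large $C$, every optimal plan is therefore induced by some $T_{\psi,u}$.

Put $\Delta_\psi\coloneqq d_S(\psi(s_{+1}),\psi(s_{-1}))$. The images of $(e,v)$ and $(e',v')$ under $T_{\psi,u}$ have distance $\Delta_\psi(1-u_eu_{e'}vv')/2$. Summation over $v$ and $v'$ cancels all terms containing $b_e$ or $b_{e'}$. The objective becomes
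\[
C\,E(\sigma,\sigma)+4\tau\Delta_\psi\,\eta_0\sum_{e\ni i}\eta_e\,J^i_{0e}\,u_0u_e.
\]
Thus $T_{\psi,u}$ is optimal for $\XX_i$ if and only if
\begin{equation}\label{eq:signs}
\Delta_\psi=\Delta\qquad\text{and}\qquad u_0u_e=J^i_{0e}\quad\text{for all pairs }e\ni i.
\end{equation}

\emph{Step 4: Admissible permutations.}
Fix $i<j$ and $e\coloneqq\{i,j\}$. A measure-preserving map $g\colon Z\to Z$ is a permutation. Since the weight of a twin is shared only by its partner, $g(f,v)=(f,g_fv)$ for signs $g_f$, $f\in\mathcal E$. Call $g$ \emph{admissible} if $T=T'\circ g$ for some optimal maps $T$ for $\XX_i$ and $T'$ for $\XX_j$. By \eqref{eq:signs}, the map $T$ sends $(0,1)$ and $(e,1)$ to the same point, whereas $T'$ separates them. So every admissible $g$ satisfies
\begin{equation}\label{eq:admissible}
g_0\,g_e=-1.
\end{equation}
The transposition $g^e$ of the twins $(e,\pm1)$ is admissible. Indeed, $e$ is the only pair containing both $i$ and $j$, so the conditions \eqref{eq:signs} for $i$ and $j$ can be met with $\psi=\mathrm{id}$ and two sign vectors that differ only at $e$.

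\emph{Step 5: Formulas for the distances.}
Let $D_e(g)\coloneqq\sum_{z,z'}\zeta(z)\zeta(z')\,|K_i(z,z')-K_j(g(z),g(z'))|^2$. We claim that, for large $C$,
\begin{equation}\label{eq:formulas}
\begin{aligned}
\GW^2(\XX_i,\XX_j)&=\GW^2(\YY_i,\YY_j)+\min_gD_e(g),\\
\LGW_\SS^2(\XX_i,\XX_j)&=\GW^2(\YY_i,\YY_j)+\min_{g\text{ admissible}}D_e(g).
\end{aligned}
\end{equation}
Let $z$ and $w$ denote the $Z$-components in $\XX_i$ and $\XX_j$. By the choice of $\Lambda$, the least squared distortion of a coupling concentrated on $\{w=g(z)\}$ is $\GW^2(\YY_i,\YY_j)+D_e(g)$, and it is at most $4B^2$.

For an arbitrary coupling $\gamma$, apply Lemma~\ref{lem:round} to its $(z,w)$-marginal. We get $g$, with mass $t$ outside its graph. The pointwise estimate
\[
(d_i-d_j)^2\ge(k_i-k_j)^2+(C^2-4BC)\,\one[z=z',\,w\ne w']
\]
yields
\begin{equation}\label{eq:penalty}
\dis^2(\gamma)\ge\iint(k_i-k_j)^2\dx\gamma\dx\gamma+(C^2-4BC)\,t/c.
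\end{equation}
The restriction of $\gamma$ to $\{w=g(z)\}$ can be completed, separately for each $z$, to a coupling $\gamma'$ concentrated on this set. It satisfies $\dis^2(\gamma')\le\iint(k_i-k_j)^2\dx\gamma\dx\gamma+8B^2t$, which is at most $\dis^2(\gamma)$ for large $C$. This proves the first formula.

The gluings of the plans induced by optimal maps $T$ and $T'$ correspond to the couplings $\gamma$ concentrated on $\{T(z)=T'(w)\}$. This gives ``$\le$'' in the second formula. Conversely, consider such a $\gamma$. If $t\ge\min\zeta$, then \eqref{eq:penalty} gives $\dis^2(\gamma)>4B^2$ for large $C$. If $t<\min\zeta$, every pair $(z,g(z))$ has positive mass, so $g$ is admissible, and we compare with $\gamma'$ as before. This proves \eqref{eq:formulas}.

\emph{Step 6: Choice of the parameters.}
The functions $v$, $v'$, and $vv'$ are orthogonal on $\{\pm1\}^2$. Therefore
\[
D_e(g)=\sum_{f:\,g_f=-1}\omega_f+\tau^2r_e(g),
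\qquad\omega_f\coloneqq32\,b_f^2\,\eta_f(H-\eta_f),
\]
where $r_e(g)\in[0,4]$ depends on $g$ only through its signs and is independent of $\tau$ and the $b_f$. Choose the $b_f$ such that
\[
\omega_e=a_{ij}^2-\GW^2(\YY_i,\YY_j)-\tau^2r_e(g^e)\quad\text{for each }e=\{i,j\},
\qquad
\omega_0=\max_{e\ne0}\omega_e+4\tau^2,
\]
where $\tau\le\delta/2$ is so small that all these numbers are at least $4\tau^2$. By \eqref{eq:admissible}, an admissible $g$ either has the signs of $g^e$ or satisfies $D_e(g)\ge\omega_e+4\tau^2\ge D_e(g^e)$. Hence \eqref{eq:formulas} gives $\LGW_\SS(\XX_i,\XX_j)=a_{ij}$. Since $0\le\min_gD_e(g)\le D_e(\mathrm{id})\le\delta^2$, it also gives the estimate for $\GW$.
\end{proof}

\begin{example}
Let all $\YY_i$ be single points. Then every symmetric matrix with zero diagonal and positive off-diagonal entries is the LGW matrix of finite spaces whose mutual GW distances are as small as desired. A two-point reference already suffices.
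\end{example}

\begin{remark}
All results above concern a reference that is fixed before the inputs, and they place no bound on the number of points of the inputs. They do not exclude good approximation on a particular data set, for instance with its barycenter as the reference. We do not know whether Theorem~\ref{thm:universal} extends to all infinite references.
\end{remark}

\end{document}
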